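**Brief Paper**

Claude

*Autonomous unpublished manuscript*

# Necessary and Sufficient Conditions on Overlap-One Fuzzy Systems with Polynomial Rules as Function Approximators

**Key Words**—Approximation theory; fuzzy systems; integer-valued polynomials; lower bounds; prime numbers.

**Abstract**—Ying's design generates the rules of a fuzzy system from one integer-valued polynomial. With $2n+1$ fuzzy sets per input, it approximates a polynomial of order $d$ with error $O(1/n)$, using on the order of $n^d$ output fuzzy sets. We determine how far this can be extended for systems with $r$ inputs, overlap one and equally spaced output singletons. (1) A continuous function is a uniform limit of systems whose rule polynomials have order at most $(\theta+o(1))2n$, and which have at most $n^{\gamma+o(1)}$ output fuzzy sets, if and only if it is a finite sum of products of a monomial of order at most $\lfloor\gamma\rfloor$ and a continuous function of at most $\lfloor\theta\rfloor$ inputs. (2) If the order is $2rn-k$ with $k$ fixed, every Lipschitz function can be approximated with error $O(1/n)$ and polynomially many output fuzzy sets. This fails for an explicit Lipschitz function as soon as $k$ tends to infinity, however slowly. The obstructions are arithmetic, and the last one comes from bounded gaps between primes.

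## 1. *Introduction*

Ying (1994) proved constructively that fuzzy systems with nearly arbitrary components are function approximators. His rules are indexed by the points $p\in\{-n,\dots,n\}^r$, and rule $p$ points to output fuzzy set number $f(p)$. The function $f$ is a polynomial, obtained from a Weierstrass approximant of the target by clearing denominators. A single formula thus replaces the rule table. The price is the number of output fuzzy sets, which grows like $n^d$ for an approximant of order $d$.

Later work sharpened the error bounds (Zeng and Singh, 1996), gave necessary conditions on the configuration (Ying and Chen, 1997), and examined bounded rule bases (Moser, 1999). It did not address the cost of requiring a polynomial to take integer values.

That cost has been studied in one variable. Von zur Gathen and Roche (1997) showed that a nonconstant polynomial with two values on $\{0,\dots,N\}$ has degree $N-o(N)$. Sun and Wang (2026) improved the bound to $N-O(N^{1/3}\log^{2/3}N)$. The closest work to ours is that of Cohen, Shpilka and Tal (2017). They proved that an integer range of size $O(N^{1.475-\varepsilon})$ forces the degree to be at most one or $N-o(N)$. For larger polynomial ranges, they proved that the degree is bounded or at least $N/3-O(\log N)$. Such results say nothing about a multi-input rule polynomial of order $2n$ or more, because no line contains more than $2n+1$ points of the grid.

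Every rule table is given by a polynomial of order at most $2rn$, so the order measures how far a formula compresses the table. This leads to three questions. (1) Which functions can be approximated with a given order and a given polynomial number of output fuzzy sets? (2) For a polynomial target, can Ying's count be reduced by using rules of higher order? (3) How much compression is possible if his error $O(1/n)$ and a polynomial count are to be retained for all Lipschitz targets?

We answer these questions for overlap one, the case that Ying recommends and uses in his examples. Since his rule polynomials work for every choice of the other components, lower bounds in this case limit any design theorem of the same generality. The answer to (1) is a staircase: each additional $2n$ in the order permits nonpolynomial dependence on exactly one more input at a time, and intermediate orders gain nothing.

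Section 2 defines the systems. Section 3 answers the three questions in Theorem 3.4, Proposition 3.5 and Theorem 3.6. Section 4 contains examples, and Section 5 concludes.

## 2. *Components of the fuzzy systems*

The input is $x\in[-1,1]^r$, where $r$ is fixed. Each $x_i$ has $2n+1$ fuzzy sets $A_{i,j}$, $|j|\le n$. The membership function of $A_{i,j}$ equals one at $j/n$ and vanishes outside the open interval $((j-1)/n,(j+1)/n)$. This is what we mean by *overlap one*.

For each $p\in B_n:=\{-n,\dots,n\}^r$ there is a rule

$$\text{IF } x_1 \text{ is } A_{1,p_1}\text{ AND}\cdots\text{AND } x_r \text{ is } A_{r,p_r}\text{ THEN the output is } U_{f_n(p)}.$$

The *rule polynomial* $f_n$ has real coefficients and takes integer values on $B_n$. Its order, that is, its total degree, is denoted by $D_n$.

There are $2M_n+1$ output fuzzy sets $U_m$, $|m|\le M_n$, where $M_n\ge\max_{B_n}|f_n|$ is a positive integer. The set $U_m$ is the singleton at $q_nm$, and the spacing $q_n>0$ may be chosen freely. As in Ying (1994), all these sets are counted, whether or not a rule uses them.

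AND may be any T-norm, and OR any T-conorm. They may vary between rules and with $n$, provided that some rule fires at every input. The output is

$$F_n(x)=q_n\frac{\sum_m \mu_m(x)^\alpha\, m}{\sum_m\mu_m(x)^\alpha},\qquad \alpha\ge0, \tag{1}$$

where $\mu_m(x)$ is the membership inferred for $U_m$, and the sums run over those $m$ with $\mu_m(x)>0$.

Only two properties of (1) will be needed. At a grid point exactly one rule fires, so

$$F_n(p/n)=q_nf_n(p),\qquad p\in B_n. \tag{2}$$

In each cell, $F_n$ is a weighted mean of its values at the vertices. Hence

$$\|F_n-G\|\le\max_{p\in B_n}|q_nf_n(p)-G(p/n)|+\omega_G(1/n). \tag{3}$$

Here $\|\cdot\|$ is the supremum norm on the cube. The modulus of continuity $\omega_G$ and all Lipschitz constants refer to the maximum norm $|\cdot|_\infty$ on vectors.

For real $\theta,\gamma\ge0$, a sequence of systems has *type* $(\theta,\gamma)$ if

$$D_n\le(\theta+o(1))\,2n,\qquad M_n\le n^{\gamma+o(1)}.$$

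For integers $s,d\ge0$, let $\mathcal A(s,d)$ be the space of finite sums

$$G(x)=\sum_j x^{\beta_j}g_j(x), \tag{4}$$

where each monomial $x^{\beta_j}$ has order $|\beta_j|\le d$, and each $g_j$ is continuous and depends on at most $s$ inputs. Thus $\mathcal A(0,d)$ consists of the polynomials of order at most $d$, and $\mathcal A(1,0)$ of the additive functions. The space $\mathcal A(r,0)$ contains all continuous functions.

## 3. *Necessary and sufficient conditions for approximation*

Write $E^vu(p)=u(p+v)$ for $v\in\mathbb Z^r$. With $\mathbf e_i$ the $i$th unit vector, put

$$\Delta_i=E^{\mathbf e_i}-1,\qquad \Delta^\nu=\prod_i\Delta_i^{\nu_i},\qquad \Delta_T=\prod_{i\in T}\Delta_i\quad(T\subseteq\{1,\dots,r\}).$$

We regard $\mathbb Z^T$ and $\mathbb R^T$ as subsets of $\mathbb R^r$ whose other coordinates are zero.

An *operator* is a finite sum $A=\sum a_vE^v$ with integer coefficients. Its *weight* is $|A|=\sum|a_v|$. Its *radius* is the largest $|v|_\infty$ with $a_v\ne0$. It is *positive* if it is nonzero and all $a_v\ge0$. In that case $A/|A|$ is a local average. Operators commute, and they do not raise the order of a polynomial.

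We begin with the multivariable form of a congruence used by von zur Gathen and Roche (1997).

**Lemma 3.1.** Let $P$ be a prime, $\ell\ge1$ an integer, and $u$ a polynomial of order less than $|T|\ell P$. If $u$ takes integer values on $y+\{0,\dots,\ell P\}^T$, then

$$\prod_{i\in T}(1-E^{P\mathbf e_i})^\ell u(y)\equiv0\pmod P.$$

*Proof.* Each difference lowers the order, so $\Delta_T^{\ell P}u=0$. Now use the coefficientwise congruence $(1-z)^P\equiv1-z^P\pmod P$. ■

The idea of combining congruences for several nearby primes into an exact equation is due to Cohen, Shpilka and Tal (2017), who used primes arranged in a combinatorial cube. The next lemma accepts any cluster of primes. It also shows that the resulting operator is a product of differences and a positive operator. Positivity is what will allow us to pass to uniform limits.

**Lemma 3.2.** Let $v_1,\dots,v_a\in\mathbb Z^r$ satisfy $|v_\kappa|_\infty\le R$. Let $b,h\ge1$ be integers, put $m=ab$, and let $0\le h_1<\dots<h_m\le h$ be integers. Let $\mathbf V$ be the $m\times m$ matrix of operators

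$$\mathbf V_{j,(\kappa,l)}=h_j^{\,l}E^{h_jv_\kappa},\qquad 1\le j\le m,\quad 1\le\kappa\le a,\quad 0\le l<b,$$

with columns in lexicographic order and $0^0=1$. Put $\Theta=\det\mathbf V$.

(i) There is a positive operator $S$, of radius at most $mhR$ and weight at most $h^{m^2}$, such that

$$\Theta=S\prod_{\kappa<\kappa'}(E^{v_{\kappa'}}-E^{v_\kappa})^{b^2}. \tag{5}$$

(ii) Let $p\in\mathbb Z^r$. Let $u_1,\dots,u_a$ take integer values of modulus at most $U$ at all integer points within distance $mhR$ of $p$. Suppose that the positive integer $P$ satisfies

$$a\,m!\,h^{mb}U<P^b. \tag{6}$$

Suppose also that $P+h_j$ divides $\sum_\kappa u_\kappa(y+h_jv_\kappa)$ for every $j$ and every integer point $y$ within distance $(m-1)hR$ of $p$. Then $\Theta u_\kappa(p)=0$ for every $\kappa$.

*Proof.* (i) For independent variables $y_1,\dots,y_m$,

$$\det(y_i^{h_j})=\sigma(y_1,\dots,y_m)\prod_{i<i'}(y_{i'}-y_i),$$

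where $\sigma$ is a Schur polynomial. Its coefficients are nonnegative integers with sum $\prod_{j<j'}(h_{j'}-h_j)/(j'-j)$ (Macdonald, 1995, Chapter I, Sections 3 and 5).

Split the variables into $a$ consecutive groups of size $b$. Divide by the differences within each group, and let the variables of group $\kappa$ tend to $z_\kappa$. The columns become divided differences and then derivatives, so

$$\det\left(\binom{h_j}{l}z_\kappa^{h_j-l}\right)=\sigma^*(z)\prod_{\kappa<\kappa'}(z_{\kappa'}-z_\kappa)^{b^2}.$$

Here $\sigma^*$ is $\sigma$ with each $z_\kappa$ repeated $b$ times.

The power $X^l$ equals $l!\binom Xl$ plus a combination of lower binomial coefficients. Column operations therefore show that $\det(h_j^lz_\kappa^{h_j})$ is the last determinant multiplied by $\prod_\kappa\prod_{l<b}l!\,z_\kappa^l$. Substituting $z_\kappa=E^{v_\kappa}$ gives (5) with $S$ positive.

The degree in the variables $z_\kappa$ is at most $\sum h_j\le mh$, which bounds the radius. The weight bound follows from

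$$\prod_{j<j'}(j'-j)=\prod_{l<m}l!\ \ge\ \Big(\prod_{l<b}l!\Big)^a.$$

(ii) The functions $g_j=(P+h_j)^{-1}\sum_\kappa E^{h_jv_\kappa}u_\kappa$ take integer values within distance $(m-1)hR$ of $p$. The identity

$$\frac1{P+h_j}=\sum_{l<b}\frac{(-h_j)^l}{P^{l+1}}+\frac{(-h_j)^b}{P^b(P+h_j)}$$

gives, at those points,

$$g_j=\sum_{\kappa,l}\mathbf V_{j,(\kappa,l)}\frac{(-1)^lu_\kappa}{P^{l+1}}+\eta_j,\qquad |\eta_j|\le \frac{aUh^b}{P^{b+1}}.$$

Multiply this system by the adjugate of $\mathbf V$ and evaluate at $p$. The entries of the adjugate are operators of radius at most $(m-1)hR$ and weight at most $(m-1)!\,h^{(b-1)(m-1)}$. Hence the integer $Z=\Theta u_\kappa(p)$ satisfies

$$\operatorname{dist}\left(\frac Z{P^{l+1}},\mathbb Z\right)\le\frac{a\,m!\,h^{mb}U}{P^{b+1}}<\frac1P,\qquad 0\le l<b.$$

If $P^l$ divides $Z$, then $Z/P^{l+1}$ is a multiple of $1/P$, and this inequality makes it an integer. By induction, $P^b$ divides $Z$. But $|Z|\le m!\,h^{mb}U<P^b$, so $Z=0$. ■

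In the next two theorems, $n$ may run through any infinite set of positive integers. A *core* is a sequence of cubes $K_n=\{-n',\dots,n'\}^r$ with $0\le n-n'=o(n)$. A statement holds *on a core* if, for some core and all large $n$, it holds throughout $K_n$.

Fix $\theta$ and $\gamma$. A sequence of polynomials $u_n$ is *admissible* if its orders are at most $(\theta+o(1))2n$ and, on a core, its values are integers of modulus at most $n^{\gamma+o(1)}$. Operators of radius $o(n)$ and weight $n^{o(1)}$ preserve both admissibility and vanishing on a core. A sequence of positive operators with these two bounds is called a *smoothing*. A finite product of smoothings is a smoothing.

We will use the following theorem of Duistermaat and van der Kallen (1998). *If the Newton polytope of a complex Laurent polynomial contains the origin, then some positive power of the polynomial has a nonzero constant term.* The Newton polytope is the convex hull of the exponents that occur.

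**Theorem 3.3.** Let $(u_n)$ be admissible and let $|T|>\theta$. There are an integer $\rho\ge1$ and a smoothing $(S_n)$ such that $\Delta_T^\rho S_nu_n=0$ on a core.

*Proof.* Let $L\subseteq\mathbb R^T$ be a subspace spanned by integer vectors. Call $(u_n)$ *$L$-invariant* if, for each integer vector $w\in L$, we have $(E^w-1)u_n=0$ on a core. There is then a core $K_n$ such that

$$u_n(p)=u_n(p')\quad\text{whenever }p,p'\in K_n\text{ and }p-p'\in L. \tag{7}$$

Indeed, fix a basis of the lattice $L\cap\mathbb Z^T$. The two points can be joined by steps along the basis vectors and their negatives, staying within a bounded distance of the segment $pp'$. Since cubes are convex, it suffices to shrink by a bounded amount a core that works for all the basis vectors.

We prove the conclusion for all admissible $L$-invariant sequences, by downward induction on $\dim L$. The case $L=\{0\}$ is the theorem. If $L$ contains some $\mathbf e_i$, and in particular if $L=\mathbb R^T$, we may take $\rho=1$ and $S_n=1$. Assume from now on that it contains none.

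*Step 1.* We find vectors $w_1,\dots,w_J\in\mathbb Z^T\setminus L$, independent of $n$, and a smoothing $(S_n)$ such that

$$\prod_{j=1}^J(E^{w_j}-1)\,S_nu_n=0\quad\text{on a core}. \tag{8}$$

Choose a linear map $\varphi$ on $\mathbb R^T$ with integer matrix and kernel $L$. Since $\varphi(\mathbf e_i)\neq0$ for $i\in T$, the Laurent polynomial

$$W(z)=\prod_{i\in T}(1-z^{\varphi(\mathbf e_i)})$$

is nonzero. Its Newton polytope is the sum of those of its factors, namely $\varphi([0,1]^T)$.

Choose $\lambda$ with $\theta/|T|<\lambda<1$, and a positive integer $N$ with $\lambda/N<1-\lambda$. Fix $\xi\in\{0,1/N,\dots,1\}^T$. Apply the theorem of Duistermaat and van der Kallen to $z^{-\varphi(N\xi)}W^N$. It gives a positive multiple $\ell$ of $N$ such that $z^{\varphi(\ell\xi)}$ has a nonzero coefficient in $W^\ell$.

Let $v_1,\dots,v_a\in\{0,\dots,\ell\}^T$ represent the classes of this set modulo $L$, with $v_1=\ell\xi$. Then

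$$W^\ell=\sum_{\kappa=1}^a c_\kappa z^{\varphi(v_\kappa)},\qquad c_\kappa\in\mathbb Z,\quad c_1\ne0.$$

Put $b=\lfloor\gamma\rfloor+1$ and $m=ab$. None of these choices depends on $n$.

By the prime number theorem, there are $X/\ln X+O(X/\ln^2X)$ primes up to $X$. Hence $[X,X+X/\sqrt{\ln X}]$ contains $(1+o(1))X/\ln^{3/2}X$ primes. Take $X=2\lambda n/\ell$ and apply the pigeonhole principle. For large $n$ we obtain $m$ primes $P_j=P+h_j$ with

$$\ell P=(2\lambda+o(1))n,\qquad 0\le h_1<\dots<h_m\le h:=\lceil\ln^2n\rceil.$$

Let $K_n$ be a core on which both (7) and the conditions of admissibility hold. Since $|T|\lambda>\theta$, the order of $u_n$ is less than $|T|\ell P_j$ for large $n$. Apply Lemma 3.1 and collect equal values by (7). This gives

$$\sum_\kappa c_\kappa u_n(y+P_jv_\kappa)\equiv0\pmod{P_j}$$

whenever $y+\{0,\dots,\ell P_j\}^T\subseteq K_n$.

Now apply Lemma 3.2, with $R=\ell$, to the functions $y\mapsto c_\kappa u_n(y+Pv_\kappa)$. Condition (6) holds for large $n$, because its left side is at most $n^{\gamma+o(1)}$ and $b>\gamma$. Denote the resulting determinant by $\Theta_\xi$. Since $c_1\ne0$, we obtain $\Theta_\xi u_n(p)=0$ throughout a box of the form

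$$2\lambda\xi_in+o(n)\le p_i+n\le2\lambda\xi_in+2(1-\lambda)n-o(n)\qquad(i\in T),$$

$$|p_i|\le n-o(n)\qquad(i\notin T).$$

Because $\lambda/N<1-\lambda$, the intervals for consecutive values of $\xi_i$ overlap in a fixed fraction of $n$. The first and last intervals reach within $o(n)$ of the ends of the grid. The finitely many boxes therefore cover a core, even after each is shrunk by a further $o(n)$. Consequently $\prod_\xi\Theta_\xi$ annihilates $u_n$ on a core.

In (5), write $E^{v_{\kappa'}}-E^{v_\kappa}=E^{v_\kappa}(E^{v_{\kappa'}-v_\kappa}-1)$ and note that $v_{\kappa'}-v_\kappa\notin L$. The positive factors form a smoothing by Lemma 3.2(i). This proves (8).

*Step 2.* We remove the factors in (8) one at a time. Put

$$u_n^{(0)}=S_nu_n,\qquad u_n'=\prod_{j\ge2}(E^{w_j}-1)u_n^{(0)}.$$

The sequence $(u_n')$ is admissible. It is invariant, on a core, under each element of

$$\Gamma=(L\cap\mathbb Z^T)+\mathbb Zw_1.$$

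This group has finite index in $L'\cap\mathbb Z^T$, where $L'=L+\mathbb Rw_1$. Let $A$ be the sum of the shifts by a set of coset representatives. Then $(Au_n')$ is admissible and $L'$-invariant.

By the induction hypothesis, $\Delta_T^{\rho_1}S_n'Au_n'=0$ on a core for some $\rho_1$ and some smoothing $(S_n')$. Therefore

$$u_n^{(1)}:=\Delta_T^{\rho_1}S_n'Au_n^{(0)}$$

is admissible, is $L$-invariant, and is annihilated on a core by $\prod_{j\ge2}(E^{w_j}-1)$.

After $J$ such steps we reach a sequence $u_n^{(J)}$ that vanishes on a core. It is obtained from $u_n$ by a fixed power of $\Delta_T$ and a smoothing, as required. ■

We can now answer the first question.

**Theorem 3.4** (*necessary and sufficient condition*). Let $\theta,\gamma\ge0$, $s=\lfloor\theta\rfloor$ and $d=\lfloor\gamma\rfloor$. A continuous function $G$ on $[-1,1]^r$ is the uniform limit of a sequence of the systems of Section 2 of type $(\theta,\gamma)$ if and only if $G\in\mathcal A(s,d)$.

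Sufficiency holds for every allowed choice of membership functions, fuzzy logic and $\alpha$. Necessity holds even if the systems are given only for infinitely many $n$.

*Proof. Sufficiency.* Write $G$ as in (4), and put $R_n=\lceil\ln(n+1)\rceil$. Round the numbers $R_ng_j(p/n)$ to the nearest integers. Let $\phi_j$ interpolate these integers in the at most $s$ variables concerned, with degree at most $2n$ in each. Define

$$f_n(p)=\sum_jn^{d-|\beta_j|}p^{\beta_j}\phi_j(p),\qquad q_n=\frac1{R_nn^d}.$$

Then $f_n$ is integer-valued on $B_n$ and $D_n\le2sn+d$. Moreover, $q_nf_n(p)-G(p/n)=O(1/R_n)$ uniformly on $B_n$. We may take $M_n=O(R_nn^d)$, and (3) gives convergence.

*Necessity.* We may assume $s<r$. The sequence $(f_n)$ is admissible. Apply Theorem 3.3 to every $T$ with $|T|=s+1$. Let $S_n$ be the product of the resulting smoothings and $\rho$ the largest exponent, and put $u_n=S_nf_n$.

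On some core $K_n=\{-n',\dots,n'\}^r$, the values of $u_n$ are integers bounded by $n^{\gamma+o(1)}$, and

$$\Delta_T^\rho u_n=0\qquad(|T|=s+1). \tag{9}$$

The operator $S_n/|S_n|$ is an average of radius $o(n)$. After shrinking the core, (2) and the uniform continuity of $G$ give

$$\max_{p\in K_n}\left|\frac{q_n}{|S_n|}u_n(p)-G(p/n)\right|\to0. \tag{10}$$

Let $Y_n$ be the Newton interpolant of $u_n$ on $K_n$:

$$Y_n(p)=\sum_{\nu\in\{0,\dots,2n'\}^r}a_\nu\prod_i\binom{p_i+n'}{\nu_i},\qquad a_\nu=\Delta^\nu u_n(-n',\dots,-n')\in\mathbb Z.$$

By (9), $a_\nu=0$ if more than $s$ coordinates of $\nu$ are at least $\rho$.

Let $\mathcal J$ be the set of multi-indices $\nu$ for which $\sum_{i\notin I}\nu_i\le d$ for some set $I$ with $|I|\le s$. This set is closed under decreasing coordinates. We claim that, for large $n$,

$$a_\nu\ne0\ \Longrightarrow\ \nu\in\mathcal J. \tag{11}$$

Suppose that $a_\nu\neq0$, and write $\bar\nu_i=\min(\nu_i,\rho)$. Among the indices $\beta$ with $a_\beta\ne0$ and $\bar\beta\ge\bar\nu$ coordinatewise, choose one that maximizes $|\bar\beta|$. Put $I=\{i:\beta_i\ge\rho\}$. Then $|I|\le s$, and $\nu_i\le\beta_i<\rho$ for $i\notin I$.

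By maximality, every $\beta'\ge\bar\beta$ with $a_{\beta'}\ne0$ agrees with $\beta$ outside $I$. Thus $\Delta^{\bar\beta}Y_n$ is a nonzero polynomial in the variables of $I$ alone, of degree at most $2n'-\rho$ in each. It takes a nonzero integer value at some integer point $p$ with $-n'\le p_i\le n'-\rho$ for $i\in I$ and $p_i=-n'$ for $i\notin I$.

Put $\tau=\lfloor2n'/\rho\rfloor$ and $t=\sum_{i\notin I}\beta_i$. Since

$$E^{\tau\mathbf e_i}-1=(1+E^{\mathbf e_i}+\dots+E^{(\tau-1)\mathbf e_i})\Delta_i,$$

we have

$$\Delta_I^\rho\prod_{i\notin I}(E^{\tau\mathbf e_i}-1)^{\beta_i}Y_n(p)=\tau^t\,\Delta^{\bar\beta}Y_n(p).$$

The left side uses only values on $K_n$. Hence $\tau^t\le2^{r\rho}n^{\gamma+o(1)}$. For large $n$ this forces $t\le d$, which proves (11).

It follows that $Q_n(x):=q_nY_n(nx)/|S_n|$ is a combination of monomials with exponents in $\mathcal J$. It remains to pass to the limit.

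Fix distinct nodes $y_0,\dots,y_d\in(-1,1)$. For a function $g$ of one variable, define, using divided differences,

$$\mathcal N_jg(y)=g[y_0,\dots,y_j]\prod_{l<j}(y-y_l)\quad(0\le j\le d),\qquad \mathcal N_{d+1}g=g-\sum_{j\le d}\mathcal N_jg.$$

Each $\mathcal N_j$ annihilates polynomials of degree less than $j$. For $\nu\in\{0,\dots,d+1\}^r$, let $\mathcal N_\nu$ apply $\mathcal N_{\nu_i}$ in the $i$th variable for every $i$. Then $G=\sum_\nu\mathcal N_\nu G$. If $\nu\in\mathcal J$, the term $\mathcal N_\nu G$ belongs to $\mathcal A(s,d)$.

If $\nu\notin\mathcal J$, no member of $\mathcal J$ dominates $\nu$. Hence $\mathcal N_\nu Q_n=0$ for any choice of distinct nodes. At an interior point $x$, the number $\mathcal N_\nu G(x)$ is a finite combination of interior values of $G$, with coefficients continuous in $x$ and the nodes. Round the nodes and the coordinates of $x$ to multiples of $1/n$, and use (10). In the limit we get $\mathcal N_\nu G(x)=0$, and continuity extends this to the boundary. Hence $G\in\mathcal A(s,d)$. ■

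Necessity also holds for some systems with larger overlap. Suppose that the fuzzy sets of each input are translates of one set whose support has width $o(1)$, that a single T-norm is used, and that (1) sums over rules without merging them by OR. On a core we then have $F_n(p/n)=q_nA_nf_n(p)$, where $A_n$ is a real average of shifts of radius $o(n)$. Shifts preserve the span of the monomials with exponents in $\mathcal J$. It therefore suffices to replace $u_n$ by $A_nu_n$ in (10), and $Y_n$ by $A_nY_n$ in the definition of $Q_n$.

For $\theta<1$, the exponent in Ying's count is optimal, and the best constant can also be found.

**Proposition 3.5.** Let $G$ be a polynomial of order $d\ge1$. Let $g$ be the largest positive number, if one exists, such that all the constants $\partial^\beta G$, $|\beta|=d$, are integer multiples of $g$. Suppose that systems of Section 2 converge uniformly to $G$, with $\limsup D_n/(2n)<1$. Then

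$$\liminf_{n\to\infty}\frac{M_n}{n^d}\ge\frac{\|G\|}{g}.$$

This constant is attained by rule polynomials of order $d$, with error $O(1/n)$. If no such $g$ exists, then $M_n/n^d\to\infty$.

*Proof.* Suppose that $M_n/n^d\to C<\infty$ along a subsequence. The preceding proof, with $s=0$ and $\gamma=d$, shows that $Y_n$ has order at most $d$. For large $n$ the order of $S_nf_n$ is at most $2n'$, so $S_nf_n=Y_n$. A positive operator multiplies the leading homogeneous part by its weight. Hence $D_n\le d$.

By (2) and interpolation, the polynomials $q_nf_n(nx)$ converge coefficientwise to $G$. Also $q_nM_n\ge\|G\|-o(1)$. Along a further subsequence, $1/(q_nn^d)$ therefore tends to some $y\le C/\|G\|$.

For $|\beta|=d$, the integers $\Delta^\beta f_n$ tend to $y\,\partial^\beta G$. They are eventually nonzero when $\partial^\beta G\ne0$. Thus $y>0$ and all the numbers $y\,\partial^\beta G$ are integers. So $g$ exists, $1/y\le g$, and $C\ge\|G\|/g$.

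Conversely, expand $n^dG(p/n)/g$ in the basis $\prod_i\binom{p_i}{\nu_i}$. The coefficients with $|\nu|=d$ are the integers $\partial^\nu G/g$. Rounding the others changes the values on $B_n$ by $O(n^{d-1})$. Take the rounded polynomial as $f_n$, with $q_n=g/n^d$. ■

By Theorem 3.4, approximating every continuous function with polynomially many output fuzzy sets requires order at least $2rn-o(n)$. If the error must also be $O(1/n)$ for Lipschitz targets, the threshold is much sharper. Define the Lipschitz function

$$G_0(x)=\psi\Big(\sum_{i=1}^r2^{i-1}(x_i+1)\Big),\qquad \psi(y)=y\sin(\ln y),\quad\psi(0)=0.$$

We use the theorem of Maynard (2015), found independently by Tao: *for every $m$ there is an integer $h$ such that $[P,P+h]$ contains at least $m$ primes for infinitely many integers $P$.* Part (i) below adapts the classical device of rounding coefficients in a Bernstein basis; see Güntürk and Li (2023) for the continuous setting.

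**Theorem 3.6** (*threshold for the error $O(1/n)$*). For the systems of Section 2, the following hold.

(i) Let $0\le k\le n$ be an integer, and let $G$ have norm and Lipschitz constant at most one. There is a system with

$$D_n\le2rn-k,\qquad M_n=4n\binom{2n}k,\qquad\|F_n-G\|\le\frac4n.$$

In particular, $M_n=O(n^{k+1})$ for fixed $k$.

(ii) Suppose that systems are given for all large $n$, with $2rn-D_n\to\infty$ and $M_n\le n^\gamma$ for some fixed $\gamma$. Then

$$\limsup_{n\to\infty}\,n\|F_n-G_0\|=\infty.$$

*Proof.* (i) Put $D=2n-k$ and

$$b_j(y)=\binom{n+y}j\binom{n-y}{D-j},\qquad0\le j\le D.$$

On $\{-n,\dots,n\}$, these polynomials take nonnegative integer values. Their sum is $\binom{2n}k$ by Vandermonde's identity. The first grid point at which $b_j$ is nonzero is $j-n$, so they form a basis of the polynomials of degree at most $D$.

Fix $p'=(p_2,\dots,p_r)$ in the grid. Jackson's theorem (Cheney, 1966) gives a polynomial $Q$ of degree at most $n\le D$ that is within $\pi/(2n+2)$ of $G(\cdot,p'/n)$ on $[-1,1]$. Put $1/q_n=n\binom{2n}k$. Expand $Q(y/n)/q_n$ in the basis $b_j$ and round the coefficients. The grid values change by at most $\frac12\binom{2n}k$.

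Now interpolate in $p'$. The resulting $f_n$ has order at most $D+2n(r-1)$, and

$$|q_nf_n(p)-G(p/n)|\le\frac5{2n}\qquad(p\in B_n).$$

This gives $\max_{B_n}|f_n|\le M_n$, and (3) gives the error bound.

(ii) Put $a=2^r$, $b=\lfloor\gamma\rfloor+1$ and $m=ab$. List $\{0,1\}^r$ as $v_1,\dots,v_a$, so that $\sum_i2^{i-1}(v_\kappa)_i=\kappa-1$. For a positive integer $\tau$, define

$$\mathcal D_\tau=\prod_{\kappa<\kappa'}(E^{\tau v_{\kappa'}}-E^{\tau v_\kappa})^{b^2}.$$

This product has $N=b^2\binom a2$ factors, so its weight is at most $2^N$. It equals $\mathcal D_1$ times an operator whose shifts lie in $[0,N\tau]^r$.

Define numbers $c_j$ by

$$\sum_jc_jz^j=\prod_{\kappa<\kappa'}(z^{\kappa'-1}-z^{\kappa-1})^{b^2}.$$

This polynomial has a zero of order exactly $N$ at $z=1$. Hence $\sum c_jj^l$ vanishes for $l<N$ but not for $l=N$. With $\mathrm i=\sqrt{-1}$, the binomial expansion gives

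$$\Lambda:=\sum_jc_j(t+j)^{1+\mathrm i}\sim\binom{1+\mathrm i}N\Big(\sum_jc_jj^N\Big)t^{1+\mathrm i-N}\qquad(t\to\infty).$$

Fix a positive integer $t$ for which $\Lambda\ne0$.

Take $h$ from Maynard's theorem. Let $\tau_0$ be any positive integer, and put

$$Z=2mh+2(t+N)\tau_0.$$

For each of the infinitely many $P$ for which $[P,P+h]$ contains primes $P+h_1<\dots<P+h_m$, consider $n=\lceil(P+Z)/2\rceil$. For large $P$,

$$rP\ge2rn-r(Z+1)>D_n.$$

Thus Lemma 3.1 applies to $f_n$ and each of the $m$ primes, with $T=\{1,\dots,r\}$ and $\ell=1$.

Apply Lemma 3.2, with $R=1$, to the functions $y\mapsto(-1)^{|v_\kappa|}f_n(y+Pv_\kappa)$, where $|v_\kappa|$ is the number of ones in $v_\kappa$. Condition (6) holds for large $P$, since $b>\gamma$. We obtain a positive operator $S$ of radius at most $mh$ such that $S\mathcal D_1f_n(p)=0$ whenever $mh\le p_i+n\le Z-mh$ for all $i$. Consequently,

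$$S\mathcal D_\tau f_n(p)=0\quad\text{if }mh\le p_i+n\le Z-mh-N\tau\text{ for all }i. \tag{12}$$

Let $\tau\in\{\tau_0,2\tau_0\}$, and put $p^*=(-n+t\tau,-n,\dots,-n)$. Since $\psi(y)=\operatorname{Im}y^{1+\mathrm i}$,

$$\mathcal D_\tau[G_0(\cdot/n)](p^*)=\sum_jc_j\,\psi\Big(\frac{(t+j)\tau}n\Big)=|\Lambda|\frac\tau n\sin\Big(\ln\frac\tau n+\arg\Lambda\Big). \tag{13}$$

The two possible phases differ by $\ln2$. For at least one of them, the sine has modulus at least $\sin(\frac12\ln2)>\frac13$. Use that value of $\tau$.

The point $p=p^*+(mh,\dots,mh)$ satisfies the condition in (12). Multiply (12) at this point by $q_n/|S|$. By (2), an average of $\mathcal D_\tau[F_n(\cdot/n)]$ over points within distance $2mh$ of $p^*$ is zero. Let $C_0$ be the Lipschitz constant of $G_0$. Comparison with (13) gives

$$\frac{|\Lambda|\tau_0}{3n}\le2^N\Big(\|F_n-G_0\|+\frac{2mhC_0}n\Big).$$

For each $\tau_0$ this holds for infinitely many $n$. The constants $\Lambda$, $N$, $m$, $h$ and $C_0$ do not depend on $\tau_0$. Letting $\tau_0\to\infty$ proves (ii). ■

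Part (ii) concerns approximation, and not merely the existence of polynomials with a small range. For every $D\ge2$, Doyle and Hyde (2022) give a nonlinear polynomial of degree at most $D$ that maps $\{1,\dots,D+\lfloor\log_2D\rfloor\}$ into $\{1,\dots,D\}$. A logarithmic saving in order is thus compatible with a linear range. By part (ii), no unbounded saving that tends to infinity is compatible with both a polynomial range and the error $O(1/n)$ for $G_0$.

## 4. *Examples*

**Example 1.** Consider Ying's second example,

$$G(x)=0.52+0.1x_1+0.38x_2-0.06x_1x_2.$$

His formula gives $M_n=106n^2$. Here $\|G\|=0.94$ and $g=0.06$. By Proposition 3.5, the best possible value for $\theta<1$ is $M_n\sim47n^2/3$. It is attained by

$$f_n(p)=\Big[\frac{26n^2}3\Big]+\Big[\frac{5n}3\Big]p_1+\Big[\frac{19n}3\Big]p_2-p_1p_2,\qquad q_n=\frac{0.06}{n^2},$$

where $[\cdot]$ denotes the nearest integer.

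The function $G$ belongs to $\mathcal A(1,1)$ but is not additive. Theorem 3.4 therefore gives the least exponent for every order.

| Order parameter | Least $\gamma$ allowing convergence |
|---|---|
| $0\le\theta<1$ | $2$ |
| $1\le\theta<2$ | $1$ |
| $\theta\ge2$ | $0$ |

**Example 2.** Let $G(x)=\chi(x_1+\dots+x_r)$, where $\chi$ is continuous and is not a polynomial on $[-r,r]$. This includes Ying's first example, $\sin(3x_1)/(3x_1)$, and the saturated linear control surface $\max(-1,\min(1,x_1+x_2))$.

Every member of $\mathcal A(r-1,d)$ is annihilated by $\prod_i\partial_i^{d+1}$ in the sense of distributions. For $G$, this would mean that $\chi^{(r(d+1))}=0$, which is false. Hence any sequence of the systems of Section 2 that converges to $G$ with polynomially many output fuzzy sets has

$$D_n\ge2rn-o(n).$$

Asymptotically, this is the order needed to interpolate an arbitrary rule table.

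## 5. *Conclusions*

For overlap one and equally spaced output singletons, we have characterized the functions that can be approximated with a given linear bound on the order of the rule polynomial and a given power bound on the number of output fuzzy sets. Only the integer parts of the two parameters matter. For polynomial targets, Ying's exponent is optimal as long as the order stays below a fixed fraction, less than one, of $2n$. In that range we have also found the best constant.

The polynomial bound on the number of output fuzzy sets is essential. If $M_n\le n^{\gamma_n}$ is allowed with $\gamma_n\to\infty$, the Weierstrass theorem and a diagonal choice in Theorem 3.4 give every continuous target with order $o(n)$. A designer of such systems can therefore have a low-order formula for the rules or a polynomial number of output fuzzy sets, but in general not both.

Two questions remain open. Our lower bounds do not cover larger overlaps combined with OR merging or rule-dependent logic, where the output need not be a fixed local average of the table. We also do not know the least exponent of $M_n$ that gives the error $O(1/n)$ at order $2rn-k$ for fixed $k$. Theorem 3.6(i) bounds it by $k+1$.
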